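# Global Finite-Time Bearing-Only Leader-Follower Formation of Single-Integrators with Disturbance Rejection: Adaptive Laws and a Sharp Growth Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers leader-follower formations of single integrators that measure only bearing vectors and are subject to disturbances of unknown magnitude. The sensing graph is undirected, the local frames are aligned, and the desired formation is determined by its bearings and the leaders' positions. The disturbances are bounded by $\beta\psi(\|\boldsymbol\delta\|)$, where $\boldsymbol\delta$ is the formation error, $\beta$ is unknown, and $\psi\ge1$ is a known continuous nondecreasing function.

If $\int_0^\infty dx/\psi(x)=\infty$, a communication-free adaptive variable-structure law brings every Filippov solution, from every initial configuration, exactly to the desired formation in finite time. Its gains become constant in finite time. The agents are points and may meet during the transient. If the integral is finite, no law whose inputs are bounded on an initial time interval, uniformly in the configuration, is globally convergent.

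Given a common clock and bounds on the desired geometry, a second law also keeps the formation collision-free, and its error below a prescribed small positive envelope, after a prescribed time. Both laws extend to Lipschitz moving formations that remain uniformly localizable, separated and bounded in size. Two examples show that the earlier adaptive bearing-only law is in general neither global nor finite-time.

## I. Introduction

A camera tells an autonomous vehicle in which directions its neighbors lie, but not how far away they are. Bearing-only formation control asks what a group of vehicles can achieve with this information. Unknown disturbances make the question difficult for two reasons. Bearing errors are bounded, so they do not reveal how far the agents have been pushed. Bearings are also discontinuous when two neighbors meet, and a disturbance can force such a meeting.

Bearing rigidity and localizability in arbitrary dimensions were developed in [2], [3]. A gradient-type bearing-only law and its tracking versions were analyzed in [4]. For disturbance-free agents, Filippov solutions of the gradient law were studied in [5], and convergence in a prespecified time in [6]. The work [7] obtained finite-time maneuvering on acyclic graphs, and [8] rejected unknown constant disturbances. For leaderless formations, [9] gave a finite-time adaptive bearing-only law, assuming that the distances between neighbors stay bounded away from zero. With bearing-rate measurements, practical tracking was obtained locally for Euler-Lagrange agents in [10], and globally for planar double integrators in [11] under a no-collision assumption.

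The closest work is that of Nguyen, Vu, Pham and Trinh [1], who considered infinitesimally bearing rigid formations under bounded, uniformly continuous disturbances with an unknown bound. With displacement measurements, they proved global asymptotic convergence, which is finite-time if the limiting gains happen to be large enough [1, Thm. 1]. With bearings only, they proved asymptotic convergence if a Lyapunov function is initially small [1, Thm. 2], or if collisions are assumed not to occur [1, Lem. 4]. The smallness condition involves the unknown disturbance bound.

This paper strengthens the bearing-only theorem of [1] as follows.

1. Convergence is global and finite-time for every Filippov solution, with arbitrary positive initial gains and no assumption about collisions. The disturbances need only be measurable in time, and rigidity is relaxed to localizability (Theorem 1).
2. The disturbances may grow with the formation error at any known rate $\psi$ with $\int^\infty dx/\psi=\infty$. This condition is necessary for laws with uniformly bounded initial inputs (Theorem 2).
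3. With a common clock and bounds on the desired geometry, accuracy and collision avoidance are guaranteed after a prescribed time, whatever the initial configuration and the disturbance magnitude (Theorem 3).
4. The desired formation may translate, rotate, scale and deform with an unknown bounded speed. It must remain uniformly localizable, separated and bounded in size, and the followers must know their current desired bearings (Theorem 4).

The first law adds two terms to the law of [1]. A proportional term, weighted by the square of the switching gain, preserves the Lyapunov inequality when agents meet. A continuous ratchet term in the adaptation prevents a gain from creeping toward a limit forever.

Several ingredients come from earlier work. The potential function and its basic estimates are from [4], and the integral test is Osgood's classical non-explosion condition. The ratchet is a continuous counterpart of switching adaptive control, where a gain passes through discrete levels and stops after finitely many steps [12]. Theorem 3 follows the two-phase strategy of [15], in which a prescribed-time gain [13] is followed by a barrier, or funnel, gain [14].

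Section II gives the background and the problems. Sections III and IV treat stationary formations, and Section V treats moving ones. Section VI contains two analytical examples, and Section VII concludes.

*Notations.* The Euclidean and spectral norms are written $\|\cdot\|$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ have their usual meanings. The function $\operatorname{sgn}$ acts entrywise, $\mathbf 1$ is a vector of ones, and $x_+=\max\{x,0\}$. Differential inequalities hold for almost every (a.e.) time.

## II. Problem statement

### A. Bearing rigidity theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph with $n$ vertices, $m$ edges and neighbor sets $\mathcal N_i$. A configuration $\mathbf p\in\mathbb R^{dn}$, $d\ge2$, stacks the positions $\mathbf p_i\in\mathbb R^d$. Orient the edges arbitrarily. For the $k$-th edge $(i,j)$, put
$$\mathbf z_k=\mathbf p_j-\mathbf p_i,\qquad \mathbf g_k=\mathbf g_{ij}=-\mathbf g_{ji}=\frac{\mathbf z_k}{\|\mathbf z_k\|}\quad(\mathbf z_k\neq\mathbf 0).$$
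Then $\mathbf z=\bar{\mathbf H}\mathbf p$, where $\bar{\mathbf H}=\mathbf H\otimes\mathbf I_d$ and $\mathbf H$ is the incidence matrix. Since $\mathbf H^\top\mathbf H$ is the graph Laplacian, $\|\bar{\mathbf H}\|\le\sqrt n$.

With $\mathbf P_{\mathbf g}=\mathbf I_d-\mathbf g\mathbf g^\top$, the bearing Laplacian is $\mathbf L_b=\bar{\mathbf H}^\top\operatorname{blkdiag}(\mathbf P_{\mathbf g_k})\bar{\mathbf H}$. Agents $1,\dots,l$ are leaders, and the other $f=n-l\ge1$ agents form the follower set $\mathcal F$. The follower part of a stacked vector carries the superscript $\mathrm F$, and $\mathbf L_{ff}$ is the follower block of $\mathbf L_b$.

A formation is *localizable* if its bearings and the leaders' positions determine it. This holds if and only if $\mathbf L_{ff}$ is positive definite. Infinitesimal bearing rigidity with $l\ge2$ is sufficient [3].

### B. Problem formulation

The leaders are stationary until Section V. The followers obey
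$$\dot{\mathbf p}_i=\mathbf u_i+\mathbf d_i(t,\mathbf p),\qquad i\in\mathcal F.\tag{1}$$

**Definition 1 (Desired formation).** The desired formation is a configuration $\mathbf p^*$ with $\mathbf p_i^*=\mathbf p_i$ for all leaders. Quantities evaluated at $\mathbf p^*$ are starred. The formation error is $\boldsymbol\delta=\mathbf p-\mathbf p^*$, and its leader blocks vanish.

**Assumption 1.**

(i) The local frames are aligned. Follower $i$ measures $\mathbf g_{ij}$ exactly and knows $\mathbf g_{ij}^*$ for $j\in\mathcal N_i$.

(ii) There are constants $N,M,\lambda>0$ such that
$$N\le\|\mathbf p_i^*-\mathbf p_j^*\|\le M\quad(i\ne j),\qquad \mathbf L_{ff}^*\succeq\lambda\mathbf I.\tag{2}$$

(iii) Each $\mathbf d_i$ is measurable in $t$, continuous in $\mathbf p$, and satisfies
$$\|\mathbf d_i(t,\mathbf p)\|_\infty\le\beta\,\psi(\|\boldsymbol\delta\|).\tag{3}$$
The constant $\beta>0$ is unknown. The function $\psi:[0,\infty)\to[1,\infty)$ is known, continuous and nondecreasing.

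Localizability cannot be dropped, since otherwise two different desired formations give the agents identical data. The bounded disturbances of [1] correspond to $\psi\equiv1$. The decisive condition on $\psi$ will be
$$\int_0^\infty\frac{dx}{\psi(x)}=\infty.\tag{4}$$

**Problem 1.** Under Assumption 1, and without knowing $\beta,N,M,\lambda$ or $n$, find a communication-free law such that, from every initial configuration, the inputs are bounded and $\boldsymbol\delta(t)=\mathbf 0$ for all sufficiently large $t$.

**Problem 2.** Given also $n,f,N,M,\lambda$, a time $T$ and a small positive function $R$, ensure in addition that $\|\boldsymbol\delta(t)\|<R(t)$ and that no agents meet for $t\ge T$.

## III. Global finite-time bearing-only formation control

### A. Proposed control law

Suppose that (4) holds. Then $\Phi(x)=\int_0^xd\xi/\psi(\xi)$ is an increasing bijection of $[0,\infty)$, and $\Omega=\psi\circ\Phi^{-1}\ge1$ is continuous and nondecreasing. Writing $\{\theta\}$ for the fractional part of $\theta$, define the ratchet function
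$$\varphi(\theta)=\{\theta\}\sqrt{1-\{\theta\}}.$$
It is continuous, takes values in $[0,1]$, and vanishes exactly at the integers.

Each follower applies
$$\mathbf u_i=-\gamma_i\operatorname{sgn}(\mathbf r_i)-a_i\gamma_i^2\mathbf r_i,\qquad \mathbf r_i=-\sum_{j\in\mathcal N_i}(\mathbf g_{ij}-\mathbf g_{ij}^*),\tag{5a}$$
$$\gamma_i=\Gamma_i(\theta_i),\qquad \dot\theta_i=\kappa_i\|\mathbf r_i\|_1+b_i\varphi(\theta_i),\qquad\theta_i(0)=0.\tag{5b}$$
The constants $a_i,b_i,\kappa_i>0$ are arbitrary and may differ between agents. The function $\Gamma_i:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing, and satisfies
$$\lim_{\theta\to\infty}\frac{\Gamma_i(\theta)}{\Omega(c\theta)}=\infty\quad\text{for every }c>0.\tag{6}$$

The choice $\Gamma_i(\theta)=(1+\theta)\Omega(\theta^2)$ always satisfies (6). For $\psi(x)=1+x$, we have $\Omega(s)=e^s$ and may take $\Gamma_i(\theta)=e^{\theta^2}$. For bounded disturbances, we may take $\Gamma_i(\theta)=\gamma_i^0+\theta$ with any $\gamma_i^0>0$. In this last case, setting $a_i=b_i=0$ would give the bearing-only law of [1]:
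$$\mathbf u_i=-\gamma_i\operatorname{sgn}(\mathbf r_i),\qquad\dot\gamma_i=\kappa_i\|\mathbf r_i\|_1.\tag{7}$$

The closed-loop vector field of (1), (5) is defined outside the null set on which two neighbors coincide. It is measurable and locally bounded. Hence Filippov solutions exist from every initial state and can be continued as long as they remain bounded [16, §7]. Uniqueness is not needed, and "solution" means any maximal Filippov solution.

### B. Stability analysis

Call $\bar{\mathbf g}\in\mathbb R^{dm}$ a *generalized bearing* of $\mathbf p$ if $\bar{\mathbf g}_k=\mathbf g_k$ when $\mathbf z_k\ne\mathbf 0$, and $\|\bar{\mathbf g}_k\|\le1$ when $\mathbf z_k=\mathbf 0$. Put $\bar{\mathbf r}=\bar{\mathbf H}^\top(\bar{\mathbf g}-\mathbf g^*)$. If no neighbors coincide, then $\bar{\mathbf r}=\mathbf r$.

**Lemma 1.** Along any solution of (1), (5), for a.e. $t$ there are a generalized bearing $\bar{\mathbf g}$, vectors $\boldsymbol\sigma_i\in[-1,1]^d$ and numbers $e_i$ such that
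$$\dot{\mathbf p}_i=-\gamma_i\boldsymbol\sigma_i-a_i\gamma_i^2\bar{\mathbf r}_i+\mathbf d_i,\qquad\dot\theta_i=\kappa_ie_i+b_i\varphi(\theta_i),\qquad\|\bar{\mathbf r}_i\|_1\le e_i\le2n\sqrt d.\tag{8}$$
If no neighbors coincide, then moreover $\mathbf r_i^\top\boldsymbol\sigma_i=e_i=\|\mathbf r_i\|_1$.

*Proof.* Fix the time and the state. The parameters $(\bar{\mathbf g},\boldsymbol\sigma_i,e_i)$ allowed by the statement form a compact convex set, and the velocity in (8) is affine in them. The allowed velocities therefore form a compact convex set. This set contains every limit of the vector field along states that tend to the given state and have no coincident neighbors. Thus it contains the Filippov set. ∎

We use the potential
$$V=\sum_{k=1}^m\big(\|\mathbf z_k\|-\mathbf g_k^{*\top}\mathbf z_k\big)\ge0$$
and write
$$\mu(x)=\frac{\lambda x}{2(M+\sqrt2x)},\qquad\mu_0=\mu(N/\sqrt2).$$
The function $\mu$ is increasing and concave. The next lemma extends the estimates of [4, Lems. 2, 3] to configurations with coincident agents.

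**Lemma 2.** Let (2) hold and put $x=\|\boldsymbol\delta\|$. For every generalized bearing,
$$\|\mathbf p_i-\mathbf p_j\|\ge N-\sqrt2x\quad(i\ne j),\qquad\|\bar{\mathbf g}_k-\mathbf g_k^*\|\le2\min\{1,\sqrt2x/N\},\tag{9}$$
$$V\ge x\mu(x),\qquad\|\bar{\mathbf r}^{\mathrm F}\|\ge\mu(x),\qquad\|\bar{\mathbf r}^{\mathrm F}\|^2\ge\frac{\lambda V}{2(M+\sqrt2x)}.\tag{10}$$

*Proof.* We have $\|\boldsymbol\delta_i-\boldsymbol\delta_j\|\le\sqrt2x$. This gives the first inequality of (9), and also $\|\mathbf z_k\|\le M+\sqrt2x$. Clearly $\|\bar{\mathbf g}_k-\mathbf g_k^*\|\le2$. If $\sqrt2x<N$, then $\mathbf z_k\ne\mathbf 0$ and $\|\mathbf g_k-\mathbf g_k^*\|\le2\|\mathbf z_k-\mathbf z_k^*\|/\|\mathbf z_k^*\|$. This proves (9).

For every edge,
$$\|\mathbf P_{\mathbf g_k^*}\mathbf z_k\|^2=\big(\|\mathbf z_k\|+\mathbf g_k^{*\top}\mathbf z_k\big)\big(\|\mathbf z_k\|-\mathbf g_k^{*\top}\mathbf z_k\big)\le2(M+\sqrt2x)\big(\|\mathbf z_k\|-\mathbf g_k^{*\top}\mathbf z_k\big).$$
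The left sides sum to $\boldsymbol\delta^\top\mathbf L_b^*\boldsymbol\delta\ge\lambda x^2$, so $V\ge x\mu(x)$.

Since $\bar{\mathbf g}_k^\top\mathbf z_k=\|\mathbf z_k\|$ for every $k$,
$$\bar{\mathbf r}^\top\boldsymbol\delta=\sum_k(\bar{\mathbf g}_k-\mathbf g_k^*)^\top(\mathbf z_k-\mathbf z_k^*)=V+\sum_k\|\mathbf z_k^*\|\big(1-\bar{\mathbf g}_k^\top\mathbf g_k^*\big)\ge V.$$
The leader blocks of $\boldsymbol\delta$ vanish, so $x\|\bar{\mathbf r}^{\mathrm F}\|\ge V$. Together with $V\ge x\mu(x)$, this gives the remaining inequalities for $x>0$. They are trivial for $x=0$. ∎

When neighbors coincide, $\boldsymbol\sigma_i$ need not have the sign of $\bar{\mathbf r}_i$, and the switching term can increase $V$. The proportional term in (5a) reduces this loss to a constant that does not depend on the adaptive gains.

**Lemma 3.** Let Assumption 1 hold, and put $C_1=\beta+\mu_0^{-1}\sum_{i\in\mathcal F}d/a_i$. Along any solution of (1), (5),
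$$\dot V\le\sum_{i\in\mathcal F}\big(C_1\psi(\|\boldsymbol\delta\|)-\gamma_i\big)\|\bar{\mathbf r}_i\|_1.\tag{11}$$

*Proof.* Both $\mathbf z_k$ and $\|\mathbf z_k\|$ are locally Lipschitz in time, so their derivatives vanish a.e. on $\{t:\mathbf z_k(t)=\mathbf 0\}$. Thus, for a.e. $t$, we have $\frac{d}{dt}\|\mathbf z_k\|=\bar{\mathbf g}_k^\top\dot{\mathbf z}_k$ for every generalized bearing. Taking the one in Lemma 1 gives
$$\dot V=\bar{\mathbf r}^\top\dot{\mathbf p}=\sum_{i\in\mathcal F}\big(-\gamma_i\bar{\mathbf r}_i^\top\boldsymbol\sigma_i-a_i\gamma_i^2\|\bar{\mathbf r}_i\|^2+\bar{\mathbf r}_i^\top\mathbf d_i\big).\tag{12}$$
By (3), $\bar{\mathbf r}_i^\top\mathbf d_i\le\beta\psi(\|\boldsymbol\delta\|)\|\bar{\mathbf r}_i\|_1$. If no neighbors coincide, then $\bar{\mathbf r}_i^\top\boldsymbol\sigma_i=\|\bar{\mathbf r}_i\|_1$, and (11) follows.

Otherwise, put $\xi_i=\gamma_i\|\bar{\mathbf r}_i\|_1$. The first two terms of the $i$-th summand in (12) add up to at most
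$$\xi_i-\frac{a_i}{d}\xi_i^2\le-\xi_i+\frac{d}{a_i}.$$
A coincidence forces $\|\boldsymbol\delta\|\ge N/\sqrt2$ by (9). Hence $\sum_{i\in\mathcal F}\|\bar{\mathbf r}_i\|_1\ge\mu_0$ by (10), and
$$\sum_{i\in\mathcal F}\frac d{a_i}\le(C_1-\beta)\sum_{i\in\mathcal F}\|\bar{\mathbf r}_i\|_1.$$
Since $\psi\ge1$, (11) follows again. ∎

A follower with a small gain can let the error grow, which strengthens the disturbances on all the other followers. Condition (6) stops this process.

**Lemma 4.** Let Assumption 1, (4) and (6) hold. Every solution of (1), (5) exists on $[0,\infty)$ and satisfies $\|\boldsymbol\delta(t)\|\le X$ for some constant $X$.

*Proof.* Put $y=1+V/\mu(1)$. By (10), $y\ge\|\boldsymbol\delta\|$. On the interval of existence, define
$$s_i(t)=\int_{\{\tau\le t\,:\ \gamma_i(\tau)<C_1\psi(y(\tau))\}}\dot\theta_i(\tau)\,d\tau,\qquad s=\max_{i\in\mathcal F}s_i.$$
Then $0\le s_i\le\theta_i$.

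In (11), the terms with $\gamma_i\ge C_1\psi(y)$ are nonpositive. For the other terms, $\|\bar{\mathbf r}_i\|_1\le\dot s_i/\kappa_i$ by (8). Therefore
$$\dot y\le\frac{C_1\psi(y)}{\mu(1)}\sum_{i\in\mathcal F}\frac{\dot s_i}{\kappa_i}.$$
Dividing by $\psi(y)$ and integrating, we obtain
$$\Phi(y(t))\le c\max\{1,s(t)\},\qquad c=\Phi(y(0))+\frac{C_1}{\mu(1)}\sum_{i\in\mathcal F}\frac1{\kappa_i}.\tag{13}$$

By (6), there is $\bar s\ge1$ such that $\Gamma_i(\xi)\ge C_1\Omega(c\xi)$ for all $\xi\ge\bar s$ and all $i$. For a.e. $t$, there is an index $i$ with $s=s_i$ and $\dot s=\dot s_i$. If $s>\bar s$ at such a time, then (13) gives
$$\gamma_i=\Gamma_i(\theta_i)\ge\Gamma_i(s)\ge C_1\Omega(cs)\ge C_1\psi(y),$$
so $\dot s_i=0$. Thus $(s-\bar s)_+$ has zero derivative a.e., and $s\le\bar s$ throughout.

Now (13) gives $\|\boldsymbol\delta\|\le X:=\Phi^{-1}(c\bar s)$. Each $\theta_i$ grows at most linearly by (8), so the solution exists for all time. ∎

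The ratchet behaves like a square root to the left of each integer and is Lipschitz to the right. This has the following effect.

**Lemma 5.** Let $\theta$ be locally absolutely continuous on $[0,\infty)$, with $\dot\theta=e(t)+b\varphi(\theta)$, $e\ge0$ and $b>0$.

(i) If $\theta$ is bounded, then after some finite time $\theta$ equals a constant integer and $e=0$ a.e.

(ii) If $e=0$ a.e. on $[t_0,\infty)$, then $\theta\le\lceil\theta(t_0)\rceil$.

*Proof.* (i) The nondecreasing function $\theta$ has a limit $\theta_\infty$. If $\varphi(\theta_\infty)>0$, then $\theta$ would be unbounded. Hence $\theta_\infty$ is an integer. For large $t$, the gap $w=\theta_\infty-\theta$ lies in $[0,1/2]$, and
$$\dot w\le-b(1-w)\sqrt w\le-\tfrac b2\sqrt w.$$
So $w$ reaches zero in finite time and stays there. Afterwards $0\le e\le\dot\theta=0$ a.e.

(ii) Put $w=(\theta-\lceil\theta(t_0)\rceil)_+$. Since $\varphi(\theta)\le\{\theta\}$, we have $\dot w\le bw$ for a.e. $t\ge t_0$. As $w(t_0)=0$, Gronwall's inequality gives $w\equiv0$. ∎

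**Theorem 1.** Let Assumption 1 and (4) hold, and apply the law (5) with gains satisfying (6). For every initial configuration and every Filippov solution:

(i) the solution exists on $[0,\infty)$;

(ii) there is a finite time after which $\mathbf p(t)=\mathbf p^*$;

(iii) there is a finite time after which all gains $\gamma_i$ are constant, and the inputs are bounded on $[0,\infty)$.

*Proof.* Lemma 4 gives (i) and $\|\boldsymbol\delta\|\le X$.

Consider a follower $i$. If $\theta_i$ is bounded, then Lemma 5(i) and (8) give $\bar{\mathbf r}_i=\mathbf 0$ for a.e. large $t$. If $\theta_i$ is unbounded, then $\gamma_i\to\infty$ by (6), so $\gamma_i\ge C_1\psi(X)+1$ for large $t$. In both cases, the $i$-th term of (11) is eventually at most $-\|\bar{\mathbf r}_i\|_1$.

By (10), there is therefore a time $t_1$ such that
$$\dot V\le-\|\bar{\mathbf r}^{\mathrm F}\|\le-\sqrt{c_0V}\quad\text{for a.e. }t\ge t_1,\qquad c_0=\frac{\lambda}{2(M+\sqrt2X)}.\tag{14}$$
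Consequently $V=0$, and hence $\boldsymbol\delta=\mathbf 0$, for all $t\ge t_2=t_1+2\sqrt{V(t_1)/c_0}$. This proves (ii).

After $t_2$ no agents coincide, and Lemma 1 gives $e_i=\|\mathbf r_i\|_1=0$. By Lemma 5(ii), every $\theta_i$ is in fact bounded. By Lemma 5(i), it is eventually constant. Finally, $\|\mathbf u_i\|_\infty\le\gamma_i+2na_i\gamma_i^2$. ∎

We next show that (4) cannot be weakened. Say that a control law has a *bounded start* if there are $\tau,U>0$ such that $\|\mathbf u^{\mathrm F}(t)\|\le U$ for a.e. $t\in[0,\tau]$, along every solution from every initial configuration.

Bearings are unit vectors. Hence a finite-dimensional bearing-only controller with a fixed initial state has a bounded start whenever its update and output maps are bounded on bounded sets. This includes (5), (7), and centralized controllers that know $\beta$ and $\mathbf p^*$.

**Theorem 2.** Fix $\beta>0$, a function $\psi$ and a desired formation as in Assumption 1. The following statements are equivalent.

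(i) Condition (4) holds.

(ii) There is a bearing-only law with a bounded start under which, for every admissible disturbance and every initial configuration, all solutions exist on $[0,\infty)$ and satisfy $\mathbf p(t)\to\mathbf p^*$.

*Proof.* Theorem 1 shows that (i) implies (ii).

Suppose that (4) fails, so that $\psi(x)\to\infty$. Consider a law with a bounded start, and choose $x_0\ge1$ with
$$\beta\psi(x_0)\ge2U,\qquad\int_{x_0}^\infty\frac{dx}{\psi(x)}<\frac{\beta\tau}2.$$
The disturbance $\mathbf d^{\mathrm F}=\beta\psi(\|\boldsymbol\delta\|)\boldsymbol\delta^{\mathrm F}/\max\{1,\|\boldsymbol\delta\|\}$ is admissible. Let $x=\|\boldsymbol\delta\|$ start above $x_0$. Up to time $\tau$,
$$\dot x\ge\beta\psi(x)-U\ge\tfrac12\beta\psi(x).$$
A solution on $[0,\tau]$ would satisfy $\int_{x(0)}^{x(\tau)}dx/\psi(x)\ge\beta\tau/2$, which contradicts the choice of $x_0$. ∎

**Remark 1.** Growth of order $x$ or $x\ln x$ can thus be rejected globally from bearings. Growth of order $x^q$ with $q>1$ cannot be rejected by a law with a bounded start. This contrasts with displacement measurements, for which polynomial bounds are considered in [1, Rem. 3].

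**Remark 2.** The settling time in Theorem 1 depends on the disturbance. At any time after the gains have stopped, a constant disturbance larger than those gains moves the agents again. The next section gives a guarantee that is uniform in the disturbance.

## IV. Bearing-only formation control with a prescribed error envelope

### A. Proposed control law

In this section the agents share a clock, and the designer knows $n$, $f$ and constants $N,M,\lambda$ satisfying (2). The bound $\beta$ remains unknown. Choose $T\ge0$ and a locally Lipschitz function $R$ on $[T,\infty)$ with
$$0<R(t)\le N\sqrt{\frac{\lambda}{8n}}.\tag{15}$$
The function $R$ may tend to zero arbitrarily fast. Put $\rho(t)=\mu(R(t))/\sqrt f$. Keep (5b), and replace (5a) by
$$\mathbf u_i=-\gamma_i\operatorname{sgn}(\mathbf r_i)-(a_i\gamma_i^2+\eta_i)\mathbf r_i,\qquad
\eta_i=\begin{cases}(T-t)^{-2},&t<T,\\[2pt] \big(\rho(t)^2-\|\mathbf r_i\|^2\big)^{-1},&t\ge T.\end{cases}\tag{16}$$
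For $t\ge T$, the law is used on the set
$$\mathcal D=\{(t,\mathbf p):\ t\ge T,\ \text{no neighbors coincide},\ \|\mathbf r_i\|<\rho(t)\text{ for all }i\in\mathcal F\}.$$

### B. Stability analysis

The following lemma shows that localizability persists on $\mathcal D$. A related perturbation estimate is [10, Lem. 4].

**Lemma 6.** Let (2) and (15) hold. On $\mathcal D$, we have $\|\boldsymbol\delta\|<R(t)$ and $\|\mathbf p_i-\mathbf p_j\|\ge N/2$ for all $i\ne j$. Moreover, the matrix
$$\mathbf J=\frac{\partial\mathbf r}{\partial\mathbf p}=\bar{\mathbf H}^\top\operatorname{blkdiag}\Big(\frac{\mathbf P_{\mathbf g_k}}{\|\mathbf z_k\|}\Big)\bar{\mathbf H}$$
satisfies $\mathbf v^\top\mathbf J\mathbf v\ge h\|\mathbf v\|^2$ for every $\mathbf v$ with zero leader blocks, where $h=\lambda/(4(M+N))$.

*Proof.* By (10), $\mu(\|\boldsymbol\delta\|)\le\|\mathbf r^{\mathrm F}\|<\sqrt f\rho=\mu(R)$. Hence $\|\boldsymbol\delta\|<R$. Since $\lambda\le\|\bar{\mathbf H}\|^2\le n$, (15) gives $\sqrt2R\le N/2$, and the separation follows from (9).

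The norm $\|\mathbf P_{\mathbf g_k}-\mathbf P_{\mathbf g_k^*}\|$ is the sine of the angle between $\mathbf g_k$ and $\mathbf g_k^*$. Therefore
$$\|\mathbf P_{\mathbf g_k}-\mathbf P_{\mathbf g_k^*}\|=\frac{\|\mathbf P_{\mathbf g_k}(\mathbf z_k^*-\mathbf z_k)\|}{\|\mathbf z_k^*\|}\le\frac{\sqrt2R}{N}\le\frac12\sqrt{\frac\lambda n}.$$
With (2) and $\|\bar{\mathbf H}\|\le\sqrt n$, this gives $\|\operatorname{blkdiag}(\mathbf P_{\mathbf g_k})\bar{\mathbf H}\mathbf v\|\ge\frac12\sqrt\lambda\|\mathbf v\|$. The claim follows because $\|\mathbf z_k\|\le M+N$. ∎

**Theorem 3.** Let Assumption 1, (4), (6) and (15) hold, and apply (16), (5b). If $T>0$, let the initial configuration be arbitrary. If $T=0$, suppose that $(0,\mathbf p(0))\in\mathcal D$. Then every Filippov solution extends to $[0,\infty)$, and:

(i) if $T>0$, then $\mathbf p(T)=\mathbf p^*$;

(ii) for all $t\ge T$, $\|\boldsymbol\delta(t)\|<R(t)$ and $\|\mathbf p_i(t)-\mathbf p_j(t)\|\ge N/2$ whenever $i\ne j$;

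(iii) after some finite time, $\mathbf p(t)=\mathbf p^*$ and all $\gamma_i$ are constant;

(iv) the inputs are bounded on $[0,\infty)$.

*Proof.* *Step 1: the interval $[0,T)$.* Put $\eta=(T-t)^{-2}$. The new term is affine in the bearings. So Lemma 1 holds with the additional velocity $-\eta\bar{\mathbf r}_i$, and (11) holds with the additional term $-\eta\|\bar{\mathbf r}^{\mathrm F}\|^2$. The proof of Lemma 4 then shows that the solution exists on $[0,T)$ with $\|\boldsymbol\delta\|\le X$.

Let $C_2=\sqrt{df}\,C_1\psi(X)$, and let $c_0$ be as in (14). By Young's inequality and (10),
$$\dot V\le C_2\|\bar{\mathbf r}^{\mathrm F}\|-\eta\|\bar{\mathbf r}^{\mathrm F}\|^2\le\frac{C_2^2}{2\eta}-\frac{c_0\eta}2V.$$
For $t$ near $T$, we have $2\dot\eta/\eta=4\sqrt\eta\le c_0\eta/4$. Hence
$$\frac{d}{dt}(\eta^2V)\le\eta\Big(\frac{C_2^2}2-\frac{c_0}4\eta^2V\Big),$$
and $\eta^2V$ is bounded.

Since $V\ge c_0\|\boldsymbol\delta\|^2$, the product $\eta\|\boldsymbol\delta\|$ is bounded. By (9), so is $\eta\|\bar{\mathbf r}_i\|$ for every generalized bearing. The rates $\dot\theta_i$ are bounded by (8). Thus the inputs are bounded on $[0,T)$, and the solution extends continuously to $T$ with $\boldsymbol\delta(T)=\mathbf 0$. This proves (i) and shows that $(T,\mathbf p(T))\in\mathcal D$.

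*Step 2: invariance of $\mathcal D$.* Suppose that a maximal solution in $\mathcal D$ ends at a finite time $t_*$. Let $\mathbf v$ have the blocks $\eta_i\mathbf r_i$ for the followers and zero blocks for the leaders. On $[T,t_*)$, the gains $\gamma_i$ and the error are bounded. Hence $\dot{\mathbf p}=-\mathbf v+\mathbf w$ with $\mathbf w$ bounded. The ratio $\dot\rho/\rho$ is also bounded there. Define
$$B=-\frac12\sum_{i\in\mathcal F}\ln\Big(1-\frac{\|\mathbf r_i\|^2}{\rho^2}\Big).$$
Using $\dot{\mathbf r}=\mathbf J\dot{\mathbf p}$, $\|\mathbf J\|\le2n/N$ and Lemma 6, we find a constant $C_3$ such that
$$\dot B=\mathbf v^\top\dot{\mathbf r}-\frac{\dot\rho}\rho\mathbf v^\top\mathbf r\le-h\|\mathbf v\|^2+C_3\|\mathbf v\|\le\frac{C_3^2}{4h}.\tag{17}$$
So $B$ is bounded on $[T,t_*)$, and each ratio $\|\mathbf r_i\|/\rho$ stays below a constant less than one. The state is therefore Lipschitz on $[T,t_*)$. By the separation in Lemma 6, its limit at $t_*$ lies in $\mathcal D$, which contradicts maximality. The solution thus remains in $\mathcal D$ for all $t\ge T$, and Lemma 6 gives (ii).

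*Step 3: settling.* For $t\ge T$, the new term contributes $-\sum_{i\in\mathcal F}\eta_i\|\mathbf r_i\|^2\le0$ to $\dot V$, so (11) holds. The error is bounded by (ii). The proof of Theorem 1 now gives (iii). The vector $\mathbf v$ is continuous on $[T,\infty)$ and eventually zero, which proves (iv). ∎

**Remark 3.** For $T=0$, Theorem 3 gives a neighborhood of $\mathbf p^*$ from which the motion is collision-free for every $\beta$ and all positive initial gains. The corresponding condition in [1, Thm. 2] depends on both. The bound on the inputs still depends on the solution, and the factor $\eta_i$ can be unbounded even though $\eta_i\mathbf r_i$ is bounded.

## V. Application in formation tracking

Now let the desired formation move. The laws are unchanged, except that they use the current desired bearings $\mathbf g_{ij}^*(t)$.

**Assumption 2.** The trajectory $\mathbf p^*(t)$ is Lipschitz, with $\|\dot{\mathbf p}_i^*\|\le\nu$ for an unknown $\nu$, and the leaders satisfy $\mathbf p_i(t)=\mathbf p_i^*(t)$. Assumption 1 holds at all times with the same constants. Either the desired bearings are constant, or $\psi(x)\ge1+x$ for all $x\ge0$.

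The last requirement only affects the choice of $\Gamma_i$, because $\psi$ may be replaced by $\max\{\psi(x),1+x\}$ without losing (4). Indeed, by Cauchy condensation, (4) is equivalent to the divergence of $\sum_j2^j/\psi(2^j)$. After the replacement, the $j$-th term is at least $\min\{2^j/\psi(2^j),1/2\}$, so the series still diverges.

**Theorem 4.** Theorems 1 and 3 remain valid with Assumption 2 in place of Assumption 1, and $\mathbf p^*(t)$ in place of $\mathbf p^*$.

*Proof.* Lemmas 1, 2 and 6 are pointwise in time and remain valid. We show that (11) holds with a larger $C_1$.

Differentiate $V$ as in Lemma 3, using $\dot{\mathbf z}=\bar{\mathbf H}\dot{\boldsymbol\delta}+\dot{\mathbf z}^*$ and $\dot{\mathbf g}_k^{*\top}\mathbf z_k^*=0$. This gives
$$\dot V=\sum_{i\in\mathcal F}\bar{\mathbf r}_i^\top(\dot{\mathbf p}_i-\dot{\mathbf p}_i^*)+\sum_k(\bar{\mathbf g}_k-\mathbf g_k^*)^\top\dot{\mathbf z}_k^*-\sum_k\dot{\mathbf g}_k^{*\top}(\mathbf z_k-\mathbf z_k^*).\tag{18}$$
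The first sum is estimated as in Lemma 3, with $\beta+\nu$ in place of $\beta$.

Put $x=\|\boldsymbol\delta\|$. Since $\mu$ is increasing and concave with $\mu(0)=0$, we have $\min\{1,\sqrt2x/N\}\le\mu(x)/\mu_0$. By (9), (10) and $\|\dot{\mathbf z}_k^*\|\le2\nu$, the second sum is at most $4m\nu\|\bar{\mathbf r}^{\mathrm F}\|/\mu_0$.

The third sum vanishes if the desired bearings are constant. Otherwise $\|\dot{\mathbf g}_k^*\|\le2\nu/N$, and its absolute value is at most
$$\frac{2\sqrt2\,m\nu}{N}\,x=\frac{4\sqrt2\,m\nu}{\lambda N}(M+\sqrt2x)\,\mu(x)\le\frac{4\sqrt2\,m\nu(M+\sqrt2)}{\lambda N}\,\psi(x)\|\bar{\mathbf r}^{\mathrm F}\|.$$
This proves (11), with the same additional negative terms as before when (16) is used.

Lemma 4, Theorem 1, and Steps 1 and 3 of Theorem 3 now follow without change. In Step 2, the leaders' velocities are absorbed into $\mathbf w$, and $\dot{\mathbf r}$ has the additional bounded term $-\bar{\mathbf H}^\top\dot{\mathbf g}^*$. Thus (17) holds with a larger $C_3$. ∎

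The law (5) also retains a collision-avoidance guarantee of the type given in [1, Thms. 2, 4].

**Corollary 1.** Let Assumption 2 hold with $\psi\equiv1$, and let the desired formation translate with velocity $\mathbf v^*(t)$. Apply (5) with $\Gamma_i(\theta)=\gamma_i^0+\theta$. Put $\beta'=\beta+\operatorname{ess\,sup}_t\|\mathbf v^*(t)\|_\infty$ and
$$W=V+\sum_{i\in\mathcal F}\frac{(\beta'-\gamma_i)_+^2}{2\kappa_i},\qquad\alpha=\frac{\lambda N^2}{4(M+N)}.$$
If $W(0)<\alpha$, then no two agents ever meet.

*Proof.* The increasing function $x\mu(x)$ equals $\alpha$ at $x=N/\sqrt2$. By (9) and (10), all agents are distinct as long as $V<\alpha$. During that time, the last two sums of (18) vanish and $\dot V\le\sum_{i\in\mathcal F}(\beta'-\gamma_i)\|\mathbf r_i\|_1$. Since $\dot\gamma_i\ge\kappa_i\|\mathbf r_i\|_1$, we get $\dot W\le0$. Hence $V\le W(0)<\alpha$ for all time. ∎

## VI. Analytical examples

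The following examples show that Theorem 1 is false for the unmodified law (7). The leaders are stationary in both.

### A. The law (7) need not converge in finite time

Take any desired formation satisfying (2), and equal initial gains $\gamma^0>0$. The follower block $\mathbf J_{ff}^*$ of $\mathbf J$ at $\mathbf p^*$ is positive definite. For small $\epsilon>0$, define
$$\mathbf p^{\mathrm F}(t)=\mathbf p^{\mathrm F*}+\epsilon e^{-t}(\mathbf J_{ff}^*)^{-1}\mathbf 1.$$
Along this curve, $\mathbf r^{\mathrm F}=\epsilon e^{-t}\mathbf 1+O(\epsilon^2e^{-2t})$ has positive entries. Put
$$\gamma_i(t)=\gamma^0+\kappa_i\int_0^t\|\mathbf r_i\|_1\,d\tau,\qquad\mathbf d_i(t)=\dot{\mathbf p}_i(t)+\gamma_i(t)\mathbf 1.$$
The disturbance is bounded and Lipschitz, and its bound is $\gamma^0+O(\epsilon)$. These functions solve (1), (7), and $\mathbf p(t)\ne\mathbf p^*$ for all $t$.

The Lyapunov function of [1, Thm. 2] can be taken to be $O(\epsilon^2)$ at $t=0$. So finite-time convergence fails even under the hypotheses of that theorem.

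### B. The law (7) need not converge globally

Let $d=2$, with no disturbance. The leaders are $\mathbf p_1=(-9,0)$, $\mathbf p_2=(9,0)$ and $\mathbf p_3=(0,-4)$. The desired follower positions are $\mathbf p_4^*=(-1,6)$ and $\mathbf p_5^*=(1,6)$. The edges are $12,13,23,14,34,25,35,45$. Each follower is attached to the leader triangle by two nonparallel edges, so the desired formation is infinitesimally bearing rigid. Put $\mathbf q=(0,12)$.

**Proposition 1.** Fix any positive $\kappa_i$ and $\gamma_i(0)$ in (7). If the two followers start at distinct points sufficiently close to $\mathbf q$, then they meet near $\mathbf q$ in finite time along every Filippov solution. From that time on, there is a Filippov continuation along which both stay at the meeting point forever and both gains tend to infinity.

*Proof.* Write $\mathbf z=\mathbf p_5-\mathbf p_4$ and $\mathbf g=\mathbf g_{45}$. Then $\mathbf r_4=\mathbf w_4-\mathbf g$ and $\mathbf r_5=\mathbf g-\mathbf w_5$, where
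$$\mathbf w_4=\mathbf g_{45}^*+\sum_{j=1,3}(\mathbf g_{4j}^*-\mathbf g_{4j}),\qquad\mathbf w_5=\mathbf g_{45}^*-\sum_{j=2,3}(\mathbf g_{5j}^*-\mathbf g_{5j}).$$
Hence
$$\dot{\mathbf z}=-\gamma_4\operatorname{sgn}(\mathbf g-\mathbf w_4)-\gamma_5\operatorname{sgn}(\mathbf g-\mathbf w_5).$$
The functions $\mathbf w_4,\mathbf w_5$ are continuous near $\mathbf p_4=\mathbf p_5=\mathbf q$, where they take the values
$$\mathbf c_4,\mathbf c_5=\Big(\frac45+\frac1{\sqrt{101}},\ \pm\Big(\frac65-\frac{10}{\sqrt{101}}\Big)\Big)\approx(0.8995,\ \pm0.2050).$$
The vertical segment $Q$ joining $\mathbf c_4$ and $\mathbf c_5$ lies in the disk of radius $0.923$ about the origin. Since $0.077/\sqrt2>1/20$, every unit vector has a coordinate at distance more than $1/20$ from the corresponding projection of $Q$.

By symmetry, assume that $\gamma_4(0)\ge\gamma_5(0)$, and put $\epsilon=1/160$. Choose a bounded neighborhood $\mathcal U$ of the state $(\mathbf q,\mathbf q,\gamma_4(0),\gamma_5(0))$ on which $\|\mathbf w_i-\mathbf c_i\|_\infty<\epsilon$ and $\gamma_5<(1+\epsilon)\gamma_4$.

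The function $Z=\|\mathbf z\|-\mathbf c_4^\top\mathbf z$ lies between $0.07\|\mathbf z\|$ and $2\|\mathbf z\|$. While $\mathbf z\ne\mathbf 0$, it satisfies $\dot Z=(\mathbf g-\mathbf c_4)^\top\dot{\mathbf z}$. Let $\zeta$ be a coordinate of $\mathbf g-\mathbf c_4$, so that $|\zeta|\le2$. On $\mathcal U$, this coordinate contributes to $\dot Z$ at most
$$-\gamma_4(|\zeta|-2\epsilon)+\gamma_5|\zeta|\le4\epsilon\gamma_4.$$
For a coordinate that is more than $1/20$ away from the projection of $Q$, both signs equal $\operatorname{sgn}\zeta$, and the contribution is at most $-\gamma_4/20$. Adding the two coordinates gives
$$\dot Z\le-\frac{\gamma_4}{40}\le-\frac{\gamma_4(0)}{40}.$$
The vector field is bounded on $\mathcal U$. If the followers start close enough to $\mathbf q$, then $\mathbf z$ therefore reaches zero before the state can leave $\mathcal U$.

Let $\mathbf e=(12/13,5/13)$. At the meeting point, each coordinate of $\mathbf e$ exceeds the absolute values of the corresponding coordinates of $\mathbf w_4$ and $\mathbf w_5$. Approach this point with $\mathbf g=\mathbf e$ and with $\mathbf g=-\mathbf e$. The vector field is continuous near both approach paths, so both limits belong to the Filippov set, for any values of the gains.

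In these two limits, the follower velocities are $\pm(\gamma_4\mathbf 1,-\gamma_5\mathbf 1)$. The average of the two limits is
$$\dot{\mathbf p}_4=\dot{\mathbf p}_5=\mathbf 0,\qquad\dot\gamma_i=\kappa_i\|\mathbf e\|_1=\tfrac{17}{13}\kappa_i.$$
This is the required continuation. ∎

For the formations and disturbances in both examples, Theorem 1 gives finite-time convergence of all solutions under (5), however small $a_i,b_i>0$ are.

## VII. Conclusions

For localizable leader-follower formations of single integrators on undirected graphs, two additions to the adaptive law of [1] give global finite-time convergence from bearings alone. Among laws with a bounded start, global convergence is possible exactly when the disturbance growth satisfies (4). With a common clock and bounds on the desired geometry, a small error envelope and collision avoidance can also be enforced after a prescribed time. Both laws track moving formations that satisfy Assumption 2.

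The analysis assumes exact continuous-time measurements and unsaturated inputs, and the global results allow agents to meet during the transient. As with (7), the switching term causes chattering, and persistent noise can make the gains drift. Robustness to noise and sampling, directed sensing, and higher-order agents are left for future work.
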